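# Sharp Conditions for Ocone's Conjecture in Markets with a Nonvanishing Sharpe Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** Westray and Zheng disproved Ocone's conjecture in a market whose risk premium vanishes with positive probability. We study markets with a continuous filtration whose Sharpe ratio lies between two positive constants with quotient $\kappa$, under the usual Inada and asymptotic elasticity conditions. The dual optimizer avoids the kinks of the conjugate function, so that the conjecture holds, in two cases. The first is that marginal utility is locally log-Hölder of order $\gamma$ with $\kappa\le 2\gamma+1$. The second is that the Sharpe ratio has a deterministic Dini modulus at maturity. We give counterexamples for every $\kappa>2\gamma+1$, and for every non-Dini modulus that is at least $(\log 1/h)^{-2}$ near zero.

**Keywords** Nonsmooth utility maximization · Convex duality · Atoms of the dual optimizer · Azéma–Yor martingales

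**Mathematics Subject Classification** 91G10 · 93E20 · 60G44

**JEL Classification** G11

## 1 Introduction

For a smooth and strictly concave utility $U$, the optimal terminal wealth is $-\tilde U'(Y_*)$, where $\tilde U$ is the conjugate function and $Y_*$ the dual optimizer, see Kramkov and Schachermayer [10]. A linear section of $U$ produces a kink of $\tilde U$. The results of Deelstra, Pham and Touzi [7] and Bouchard, Touzi and Zeghal [4] then only locate the optimal wealth in $-\partial\tilde U(Y_*)$. Ocone's conjecture, recorded in [7], says that every selection from this interval which meets the budget constraint with equality is optimal.

Westray and Zheng [13] refute the conjecture, and observe that continuity of the price paths does not save it. In their market a coin toss may switch the stock off, so the dual optimizer has an obvious atom. This leaves a question. Can the conjecture fail when the Sharpe ratio never vanishes, and how much regularity prevents it from failing?

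In such a market $Y_*$ is the terminal value of a martingale with volatility bounded below. This alone does not exclude atoms. Even uniformly elliptic martingales can concentrate strongly at a point, see Gurel-Gurevich, Peres and Zeitouni [8] and Armstrong and Zeitouni [1], and dual volatilities have no upper bound. The issue is whether concentration can be *optimal*. The closest work we know is that of Bichuch and Sturm [3], on convex incentive schemes. They obtain uniqueness and concavification when the dual optimizer has a continuous law. In incomplete models they verify this hypothesis either through a condition on all martingale measures or through a priori information on the optimizer.

We consider continuous filtrations and Sharpe ratios bounded above and away from zero, with no Markov or independence assumption. Our first contribution is a family of counterexamples in which both optimizers are unique and the dual one has an atom at a kink. Our second is a pair of matching sufficient conditions. If $\kappa$ is the quotient of the two bounds on the Sharpe ratio, the critical order of logarithmic continuity of $U'$ is exactly $(\kappa-1)/2$. Without regularity of $U$, a uniform Dini condition on the Sharpe ratio suffices. In particular, the utility function of [13] yields no counterexample in any of our markets.

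Section 2 gives the setting and the results. Section 3 contains the counterexamples and Section 4 the proof of sufficiency.

## 2 Nonsmooth Utility Maximization and the Main Results

We normalize the horizon to $T=1$ and write $h=h_t=T-t$. The filtration satisfies the usual conditions, $\mathcal F_0$ is trivial, and the bond is constant.

**Assumption 2.1** All local martingales are continuous. The stocks satisfy $dS=\Sigma\,(dW+\lambda\,dt)$, where $W$ is a $d$-dimensional Brownian motion, $\Sigma$ is an invertible matrix process and $\lambda$ is progressively measurable with
$$0<\underline\lambda\le|\lambda_t|\le\overline\lambda<\infty$$
for two constants. We put $\kappa:=\overline\lambda/\underline\lambda$.

The filtration may be much larger than that of $W$. The conditions on the utility are those of [13].

**Assumption 2.2** The function $U:\mathbb R_+\to\mathbb R_+$ is concave and increasing, with $U(0)=0$, $U(\infty)=\infty$, $U'(0+)=\infty$ and $U'(\infty)=0$. Its conjugate $\tilde U(y)=\sup_{x>0}\{U(x)-xy\}$ satisfies
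$$\limsup_{y\to0}\ \sup_{q\in\partial\tilde U(y)}|q|y/\tilde U(y)<\infty.$$

It follows that $\tilde U$ is strictly decreasing, $\tilde U(0+)=\infty$, and $\tilde U(y)\le C(1+y^{-p})$ for some $p$.

Let $\mathcal X(x)$ be the set of nonnegative claims dominated by the terminal value of a nonnegative wealth process started at $x$. Let $\mathcal Y(y)$ be the set of $Y\ge0$ with $\mathbb E[XY]\le y$ for all $X\in\mathcal X(1)$. The primal problem maximizes $\mathbb E[U(X)]$ over $\mathcal X(x)$. The dual problem minimizes $\mathbb E[\tilde U(Y)]+xy$ over $y>0$ and $Y\in\mathcal Y(y)$, and its value is finite because $\lambda$ is bounded.

By [4, Theorem 3.2] both problems have solutions and the values agree. Given a dual optimizer $(y_*,Y_*)$, a claim $\hat X$ is optimal if and only if
$$\text{(I) }\hat X\in\mathcal X(x),\qquad \text{(II) }\hat X\in-\partial\tilde U(Y_*),\qquad \text{(III) }\mathbb E[\hat XY_*]=xy_*,$$
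see [13, Corollary 4.2]. *Ocone's conjecture* is the statement that (II) and (III) imply (I).

We use two regularity conditions. Here $\gamma>0$, and $\omega:[0,1]\to\mathbb R_+$ is deterministic, continuous and nondecreasing.

$(H_\gamma)$ $U$ is continuously differentiable on $(0,\infty)$, and on each compact subinterval
$$|U'(x)-U'(x')|\le C\big(\log(1/|x-x'|)\big)^{-\gamma}\qquad\text{for }0<|x-x'|\le\tfrac12 .$$

$(M_\omega)$ $\ \big||\lambda_r|-|\lambda_t|\big|\le\omega(T-t)$ for all $t\le r\le T$.

We call $\omega$ *Dini* if $\int_0^1\omega(h)\,dh/h<\infty$.

**Theorem 2.3** *Let Assumptions 2.1 and 2.2 hold, together with one of the following.*

(A) *$(H_\gamma)$ holds and $\kappa\le2\gamma+1$.*

(B) *$(M_\omega)$ holds for a Dini function $\omega$.*

*Then, for every $x>0$ and every dual optimizer, $\tilde U$ is almost surely differentiable at $Y_*$. Hence $-\tilde U'(Y_*)$ is the unique primal optimizer, and* (II) *alone implies* (I) *and* (III).

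**Theorem 2.4** *Fix data of one of the following two kinds.*

(A) *Numbers $\gamma>0$ and $\kappa>2\gamma+1$.*

(B) *A non-Dini function $\omega$ with $\omega(h)\ge(\log1/h)^{-2}$ for small $h$. In this case put $\kappa=2$.*

*There are a one-stock market with $1\le\lambda\le\kappa$, a continuously differentiable utility and a capital $x$ with the following properties. Assumptions 2.1 and 2.2 hold, as does $(H_\gamma)$ in case* (A) *and $(M_\omega)$ in case* (B). *The primal and dual optimizers are unique, and Ocone's conjecture fails.*

Throughout, $c$ and $C$ are positive constants which may change from line to line.

## 3 Counterexample

We prove Theorem 2.4 by building the market around its optimal solutions, a familiar device, see for instance Kramkov and Weston [11].

The idea is the following. We keep the logarithm of the dual process at distance about $\sigma D\sqrt h$ from the kink, and wealth at distance about $e^{-D^2/2}$ from an end of the linear section, with $D$ large. These are the distances in a Black–Scholes market with Sharpe ratio $\sigma$. As long as $\sigma$ lies in the permitted range, we can therefore switch to such a market whenever something goes wrong. Unhedgeable fluctuations of $\sigma$ then drive the dual process into the kink.

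Let $\hat W$ and $B$ be independent Brownian motions under a measure $\mathbb Q^\circ$, with their augmented filtration. We use the clock $s=\log(1/h)$, in which $\tilde B=\int h^{-1/2}dB$ is a Brownian motion. The construction starts at a large time $s_0$, and constants in this section do not depend on $s_0$.

### 3.1 The Auxiliary Process and the Utility Function

**Lemma 3.1** *There are constants $c_0>0$, $C_0\ge1$, $\alpha\in[0,\frac12)$ and a nonincreasing function $\chi(s)\le\kappa$ such that the following objects exist for every large $s_0$.*

(i) *A process $(\sigma_s)_{s\ge s_0}$, with deterministic initial value $\sigma_0$ and driven by the increments of $\tilde B$ after $s_0$, such that*
$$d\sigma/\sigma=a\,d\tilde B+\tfrac12(1-n)\,ds,\qquad 1+c_0s^{-2}\le\sigma_s\le\chi(s)-c_0s^{-2}.$$
*Here $a$ and $n$ are bounded, $n\ge c_0$, and $V:=\mathcal E(\int_{s_0}^\cdot a\,d\tilde B)$ tends to $0$ almost surely.*

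(ii) *A continuous function $\delta$, strictly decreasing to $0$, with $\delta(s_0)=e^{-\alpha s_0}/10$ and*
$$\mathbb Q^\circ\big(V_s\le C_0\,\delta(s)/\delta(s_0)\text{ for all }s\ge s_0\big)\ge\tfrac12 .$$

(iii) *A continuous, strictly increasing $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(r)\le2r$, with equality for $r\ge1$, and*
$$\phi(4\delta(s))\le\exp(-\delta(s)^2e^{s})\qquad\text{for }s\ge s_0.$$

*In case* (A), *$\phi(r)=\exp(-r^{-1/\gamma})$ near $0$, and $\phi$ is $C^1$ with positive derivative on $(0,\infty)$. In case* (B), *$\chi(s)-1\le\omega(e^{-s})$.*

*Proof* (A) Let $\chi=\kappa$. Take smooth periodic functions $\psi$ and $\mathfrak m$ of the same period, with $1<\psi<\kappa$ and $\mathfrak m>(\psi''/\psi)^+$. Solve $d\Theta=\mathfrak m(\Theta)^{-1/2}d\tilde B$ with $\Theta_{s_0}=0$, and put $\sigma=\psi(\Theta)$. Then
$$n=1-\frac{\psi''}{\psi\,\mathfrak m}(\Theta)\ge c_0,\qquad a^2=\frac{(\psi'/\psi)^2}{\mathfrak m}(\Theta).$$
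On the circle, $\Theta$ is ergodic with invariant density proportional to $\mathfrak m$. Hence, almost surely,
$$\frac{\log V_s}{s-s_0}\to-\frac\Lambda2,\qquad \Lambda:=\oint(\psi'/\psi)^2\Big/\oint\mathfrak m .$$

Let $\psi$ be a mollified sawtooth with slopes $\pm1$ and extreme values close to $1$ and $\kappa$. Then $\oint(\psi'/\psi)^2$ is close to $2(1-1/\kappa)$, and $\oint\mathfrak m$ can be taken close to $2$. Since $\kappa>2\gamma+1$, we can thus find $\alpha<\frac12$ with
$$\gamma/(2\gamma+1)<\alpha<\Lambda/2 .$$
Put $\delta(s)=e^{-\alpha s}/10$. The law of $V_{s_0+\cdot}$ does not depend on $s_0$, so (ii) holds for a large $C_0$. Property (iii) holds for large $s_0$ because $\alpha/\gamma>1-2\alpha$.

(B) Let $w(s)=\int_s^{s+1}(\omega(e^{-r})\wedge1)\,dr$. This function is $C^1$ and nonincreasing. It satisfies $\int^\infty w=\infty$ and, for large $s$, $(s+1)^{-2}\le w(s)\le\omega(e^{-s})\wedge1$. Put
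$$\chi=1+w,\qquad \Theta=\int_{s_0}^\cdot w^{-1/2}d\tilde B,\qquad \sigma=1+\tfrac14w\,(2+\sin\Theta).$$
The drift of $\sigma$ is at most $1/8$, so $n\ge3/4$. Also $a^2\ge w\cos^2\Theta/64$.

Itô's formula for $w^2\cos2\Theta$ shows that $\int w\cos2\Theta\,ds$ is a bounded process plus a martingale whose bracket is at most $\int w\,ds$. It is therefore $o(\int w\,ds)$. Thus $\int^\infty a^2ds=\infty$ and $V\to0$.

We have $\mathbb Q^\circ(\sup V>4)\le1/4$. Choose $s_j\uparrow\infty$ with $\mathbb Q^\circ(\sup_{s\ge s_j}V_s>2^{-j})\le2^{-j-2}$ for $j\ge1$. Let $\delta$ be piecewise linear with $\delta(s_j)=2^{-j}/10$ for $j\ge0$. Then (ii) holds with $\alpha=0$ and $C_0=8$. Finally, (iii) only asks that $\phi$ lie below a continuous positive function on $(0,2/5]$. $\square$

Define
$$f(z)=2e^{\phi(\log z)}\quad(z>1),\qquad f(z)=e^{-\phi(-\log z)}\quad(z<1).$$
Let $U(0)=0$, $U'=1$ on $[1,2]$, and $U'(f(z))=1/z$ for $z\ne1$. Then $U$ is $C^1$, and $U'$ is a multiple of $x^{-1/2}$ near $0$ and near $\infty$. So Assumption 2.2 holds. Moreover
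$$-\partial\tilde U(y)=\{f(1/y)\}\quad(y\ne1),\qquad-\partial\tilde U(1)=[1,2].$$
In case (A), $\phi^{-1}(r)=(\log1/r)^{-\gamma}$ near $0$. This function is concave there, which gives $(H_\gamma)$.

With $\mathcal N$ a standard normal variable, let
$$F(\xi,v)=\mathbb E f\big(e^{\xi+\sqrt v\mathcal N-v/2}\big),\qquad 
G(\xi,v)=\begin{cases}2-F(\xi,v),&\xi>0,\\ F(\xi,v)-1,&\xi<0.\end{cases}$$

**Lemma 3.2** *Let $s\ge s_0$, $|\xi|\le\delta(s)$ and $\nu\in[1,\kappa]$. If $R:=|\xi|/\sqrt h$ exceeds a suitable constant, then $G(\xi,\nu^2h)>0$ and*
$$\big|\log G(\xi,\nu^2h)+R^2/(2\nu^2)\big|\le R .$$

*Proof* Put $\Xi=\xi+\nu\sqrt h\mathcal N-\nu^2h/2$. Where $\Xi$ and $\xi$ have opposite signs, the integrand defining $G$ lies between $1$ and $2\max(1,e^{2\Xi})$. This event therefore contributes between $cR^{-1}e^{-R^2/2\nu^2}$ and $Ce^{-R^2/2\nu^2}$.

By (iii) and the Cauchy–Schwarz inequality, the complementary event contributes, in absolute value, at most
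$$C\phi(4|\xi|)+C\,\mathbb P(|\Xi|>4|\xi|)^{1/2}\le Ce^{-R^2}+Ce^{-2R^2/\nu^2}.$$
This is negligible since $\nu\ge1$. $\square$

### 3.2 Model and Optimal Solutions

The stock is $S=\mathcal E(\hat W)$. We define processes $\lambda$, $\xi$ and $X$ in three phases. Let $t_0=1-e^{-s_0}$.

*First phase.* Before $t_0$ put
$$\lambda=\sigma_0,\qquad \xi_t=\sigma_0\hat W_t-\sigma_0^2t/2,\qquad X_t=F(\xi_t,\sigma_0^2h),$$
and let $x=X_0$. Define
$$O=\{\delta(s_0)/(8C_0)\le|\xi_{t_0}|\le\delta(s_0)/(4C_0)\}.$$
Outside $O$ we skip the second phase, setting $\rho=t_0$ and $\nu=\sigma_0$.

*Second phase.* On $O$ put $\lambda=1$ and
$$D_t=\frac{|\xi_{t_0}|}{\sigma_0\sqrt{h_{t_0}}}\exp\Big(\frac12\int_{s_0}^sn\Big),\qquad 
\zeta_t=1+\int_{t_0}^t\frac{d\hat W_r-\frac12dr}{\xi_{t_0}V_r},\qquad \xi_t=\xi_{t_0}V_t\zeta_t .$$
Lemma 3.1 gives
$$|\xi_{t_0}|V=D\sigma\sqrt h,\qquad D\ge ce^{cs},\qquad d\xi=d\hat W-\tfrac12dt+\xi\,dV/V. \tag{3.1}$$
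Define $\theta\ge0$ by $\theta^2dt=\zeta^2\,d(D^2)$, and let
$$\Pi_t=G(\xi_{t_0},\sigma_0^2h_{t_0})\,\mathcal E\Big(\int_{t_0}^\cdot\theta\,d\hat W\Big)_t .$$
Put $X=2-\Pi$ if $\xi_{t_0}>0$, and $X=1+\Pi$ otherwise. The phase ends at the first time $\rho<T$ at which one of the inequalities
$$|\xi|<\delta,\qquad|\zeta-1|<\tfrac12,\qquad\big|\log\Pi+\tfrac12\zeta^2D^2\big|<D^{7/4} \tag{3.2}$$
fails. If none fails, $\rho=T$. For large $s_0$ they hold at $t_0$, by Lemma 3.2, and they imply $\Pi<1$.

*Third phase.* Suppose that $O$ occurs and $\rho<T$. At time $\rho$ we have $R:=|\xi|/\sqrt h=\sigma\zeta D$ and $|\log\Pi+R^2/(2\sigma^2)|\le D^{7/4}$. By Lemma 3.1(i), $R^2/(2\sigma^2)$ differs from both $R^2/2$ and $R^2/(2\chi^2)$ by at least $cD^2s^{-2}$. By (3.1), this exceeds $D^{7/4}+R$ when $s_0$ is large. Lemma 3.2 therefore yields
$$G(\xi_\rho,h_\rho)<\Pi_\rho<G(\xi_\rho,\chi^2h_\rho).$$
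Let $\nu$ be the smallest number in $[1,\chi]$ with $G(\xi_\rho,\nu^2h_\rho)=\Pi_\rho$. From time $\rho$ on, both on $O$ and outside it, put
$$\lambda=\nu,\qquad d\xi=\nu\,d\hat W-\tfrac12\nu^2dt,\qquad X=F(\xi,\nu^2h).$$

The choice of $\nu$ makes $X$ continuous, so $X$ is a positive wealth process. Clearly $1\le\lambda\le\kappa$. In case (B), $(M_\omega)$ follows from $\chi-1\le\omega$ and the monotonicity of $\omega$.

Let $\mathcal A=\{\rho=T\}$. On $\mathcal A$, (3.2) gives $\xi_T=0$ and $\Pi_T=0$. Thus $X_T$ equals $2$ or $1$ there, according to the sign of $\xi_{t_0}$.

**Lemma 3.3** *For large $s_0$, $\mathbb Q^\circ(\mathcal A\mid\mathcal F_{t_0})\ge1/4$ on $O$.*

*Proof* We work conditionally on $\mathcal F_{t_0}$. Let $\tau_j$ be the time at which $D$ reaches $k_j=2^jD_{t_0}$.

By (3.1), $d\langle\zeta\rangle=ds/(D\sigma)^2$. After $\tau_j$ the bracket of $\zeta$ thus grows by at most $1/(c_0k_j^2)$, and its drift has total variation at most $1/k_j$. Doob's inequality gives
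$$\mathbb Q^\circ\Big(\sup_{t\ge\tau_j}|\zeta_t-\zeta_{\tau_j}|>\tfrac14k_j^{-1/2}\Big)\le C/k_j .$$
Similarly, $\int\theta\,d\hat W$ has bracket at most $9k_j^2$ up to $\tau_{j+1}\wedge\rho$. Its absolute value exceeds $k_j^{3/2}$ by then with probability at most $9/k_j$.

Summing over $j$, outside an event of probability $C/D_{t_0}$ we have
$$|\zeta_t-\zeta_r|\le D_r^{-1/2},\qquad\Big|\int_{t_0}^t\theta\,d\hat W\Big|\le D_t^{3/2}\qquad(t_0\le r\le t\le\rho,\ t<T).$$
Now $\log\Pi_t+\frac12\zeta_t^2D_t^2$ equals
$$\Big(\log\Pi_{t_0}+\tfrac12D_{t_0}^2\Big)+\int_{t_0}^t\theta\,d\hat W+\tfrac12(\zeta_t^2-1)D_{t_0}^2+\tfrac12\int_{t_0}^t(\zeta_t^2-\zeta_r^2)\,d(D_r^2),$$
which is $O(D_t^{3/2})$. So the last two inequalities in (3.2) never fail. If the event in Lemma 3.1(ii) also occurs, then $|\xi|\le3\delta/8$, and $\rho=T$. $\square$

It remains to define the physical measure. Let $J=\int_{t_0}^{\cdot\wedge\rho}\xi\,dV/V$, with $J=0$ before $t_0$. By (3.1) and (3.2), $J$ is the difference of a bounded martingale and a stopped Brownian increment, so it is in BMO. Stochastic exponentials of continuous BMO martingales are uniformly integrable [9]. Hence
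$$d\mathbb Q=\mathcal E(-J/2)_T\,d\mathbb Q^\circ$$
defines an equivalent probability measure.

Under $\mathbb Q$, $\hat W$ is a Brownian motion, $J+\frac12\langle J\rangle$ is a local martingale, and
$$Z:=e^\xi=\mathcal E\Big(\int\lambda\,d\hat W+J+\tfrac12\langle J\rangle\Big).$$
Both $Z$ and $X$ are true $\mathbb Q$-martingales, since they are bounded in the second phase and of Black–Scholes type in the others. Put $d\mathbb P=Z_T\,d\mathbb Q$. Then $W=\hat W-\int\lambda\,dt$ is a $\mathbb P$-Brownian motion and Assumption 2.1 holds.

Let $Y_*=1/Z_T=d\mathbb Q/d\mathbb P\in\mathcal Y(1)$. Outside $\mathcal A$ we have $Z_T\neq1$ and $X_T=f(Z_T)$ almost surely. On $\mathcal A$ we have $Y_*=1$ and $X_T\in\{1,2\}$. Thus
$$X_T\in-\partial\tilde U(Y_*),\qquad \mathbb E[X_TY_*]=x .$$
Fenchel's equality gives $\mathbb E[U(X_T)]=\mathbb E[\tilde U(Y_*)]+x$, so $X_T$ and $(1,Y_*)$ are optimal. By (II), every dual optimizer equals $U'(X_T)$, so it is unique.

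### 3.3 The Subgradient Valued Random Variable

Let $\hat X$ satisfy (I), (II) and (III). By (I) and (III), it is the terminal value of a wealth process $X'$ which is a $\mathbb Q$-martingale. By (II), $\Delta=X'-X$ has a terminal value that is bounded and vanishes outside $\mathcal A$. So $\Delta$ is a bounded stochastic integral with respect to $\hat W$.

Extend $V$ by $1$ before $t_0$ and stop it at $\rho$. This gives a $\mathbb Q^\circ$-martingale orthogonal to $\hat W$, which is bounded by (3.2). It is positive on $[0,T)$ and vanishes at $T$ on $\mathcal A$. Hence $\Delta V$ is a bounded $\mathbb Q^\circ$-martingale with terminal value $0$. It follows that $\Delta=0$, and the primal optimizer is unique.

Now define
$$\hat X=X_T\mathbf 1_{\mathcal A^c}+\mathbb E_{\mathbb Q}[X_T\mid\mathcal A]\,\mathbf 1_{\mathcal A}.$$
This is the deterministic combination of the one-sided derivatives of $\tilde U$ considered in [13]. It satisfies (II) and (III). By Lemma 3.3, $X_T$ takes each of the values $1$ and $2$ on $\mathcal A$ with positive probability. So $\hat X\ne X_T$, and (I) fails. This proves Theorem 2.4.

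*Remark 3.4* Every path of $\lambda$ in this example is a step function with at most two jumps. Pathwise regularity of the Sharpe ratio therefore cannot replace the uniform condition $(M_\omega)$. The example also shows that a dual optimizer need not have a continuous law, the property assumed in [3], even when the Sharpe ratio is bounded away from zero and the primal optimizer is unique.

## 4 Sufficient Conditions for the Conjecture

We turn to Theorem 2.3. The kinks of $\tilde U$ are the atoms of the measure $\mu=\tilde U''$, so they are countable. After rescaling $U$, it suffices to assume $\mu(\{1\})>0$ and to show that $\mathcal A:=\{Y_*=1\}$ is null. We have
$$\tilde U(y)=\tilde U(\infty)+\int(z-y)^+\mu(dz),\qquad\mu([z,\infty))\le C(1+z^{-p-1}). \tag{4.1}$$

We treat both cases together. In case (A) put $\underline\sigma_t=\underline\lambda$, $\overline\sigma_t=\overline\lambda$ and $\chi=\kappa$. In case (B) put
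$$\underline\sigma_t=\underline\lambda\vee(|\lambda_t|-\omega(h)),\qquad\overline\sigma_t=\overline\lambda\wedge(|\lambda_t|+\omega(h)),\qquad\chi(t)=1+3\omega(h)/\underline\lambda .$$
Then $\chi$ is deterministic, continuous and nonincreasing, and
$$\underline\sigma_t\le|\lambda_r|\le\overline\sigma_t\quad(r\ge t),\qquad\overline\sigma_r\le\chi(r)\,\underline\sigma_t\quad(r\le t). \tag{4.2}$$

### 4.1 The Dual Process near an Atom

The first lemma is essentially Proposition 3.2 of Larsen and Žitković [12].

**Lemma 4.1** *We have $Y_*=Y_T$, where $Y=y_*\mathcal E(M)$, $M=-\int\lambda\cdot dW+M^\perp$, and $M^\perp$ is a local martingale orthogonal to $W$.*

*Proof* By [10, Proposition 3.1], $Y_*$ is dominated by the terminal value of a supermartingale deflator started at $y_*$. Since $Y_*>0$, this deflator factorizes as $y_*\mathcal E(M)A$, with $A$ predictable and nonincreasing and $A_0=1$.

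Write $M=\int\lambda'\cdot dW+M^\perp$. Testing against the wealth processes $\mathcal E(\int\pi\cdot(dW+\lambda\,dt))$ gives $\pi\cdot(\lambda+\lambda')\,dt+dA/A_-\le0$ for every $\pi\in\mathbb R^d$. Hence $\lambda'=-\lambda$, and $y_*\mathcal E(M)$ is itself a deflator. As $\tilde U$ is strictly decreasing, optimality gives the claim. $\square$

Using a regular conditional law of $Y_T$, define the time value
$$\vartheta_t(z)=\mathbb E[(z-Y_T)^+\mid\mathcal F_t]-(z-Y_t)^+\ge0 .$$
Let $b(y,z,v)$ be the corresponding Black–Scholes time value with spot $y$ and total variance $v$. With $k=\log(y/z)$, integrating the vega gives
$$b(y,z,v)=\sqrt{\frac{yz}{2\pi}}\int_0^{\sqrt v}e^{-k^2/2r^2-r^2/8}\,dr .$$
For $v\le1$ it follows that
$$c\sqrt{yzv}\,(1+k^2/v)^{-1}e^{-k^2/2v}\le b(y,z,v)\le\sqrt{yzv}\,e^{-k^2/2v}. \tag{4.3}$$

After time $t$, $Y/Y_t$ is a time-changed geometric Brownian motion, run for a time of at least $\underline\sigma_t^2h$. The deflator continued from $t$ with $M^\perp$ switched off runs for at most $\overline\sigma_t^2h$. It is an admissible competitor on any event of $\mathcal F_t$. Optional sampling, (4.1) and the optimality of $Y$ therefore give
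$$\vartheta_t(z)\ge b(Y_t,z,\underline\sigma_t^2h),\qquad\int\vartheta_t\,d\mu\le\int b(Y_t,z,\overline\sigma_t^2h)\,\mu(dz). \tag{4.4}$$

Put $\xi_t=|\log Y_t|$ and $R_t=\xi_t/\sqrt h$. Call a time $t<T$ *good* if
$$\mathbb P(\mathcal A\mid\mathcal F_t)\ge\tfrac9{10},\qquad\xi_t\le\tfrac1{20},\qquad\overline\lambda^2h\le1 .$$
Almost surely on $\mathcal A$, all times close to $T$ are good.

The inequality in (4.4) only controls an average over strikes. The next lemma shows that near an atom it controls the single strike $1$, whatever the shape of $\mu$.

**Lemma 4.2** *There is a constant $R_0\geq1$ such that, for each $t$, almost surely on the event that $t$ is good and $R_t\ge R_0$,*
$$c\sqrt h\,R_t^{-2}e^{-R_t^2/2\underline\sigma_t^2}\le\vartheta_t(1)\le C\sqrt h\,e^{-R_t^2/2\overline\sigma_t^2}. \tag{4.5}$$
*Under $(H_\gamma)$ we also have, on the same event,*
$$\xi_t\le Ch^{\gamma/(2\gamma+1)}. \tag{4.6}$$

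*Proof* The lower bound follows from (4.3) and (4.4). For the rest write $y=Y_t$, $\xi=\xi_t$, $\delta=|y-1|$, $v=\overline\sigma_t^2h$, $r=\xi/\sqrt v$ and $b(z)=b(y,z,v)$. Let $\mathcal G$ be the set of $z$ on the same side of $1$ as $y$ with
$$|z-1|\le5\delta,\qquad|\log z|>v/\xi .$$

The conditional mass of $Y_T$ at $1$ is at least $9/10$, and $\mathbb E[Y_T\mid\mathcal F_t]\le y$. Using put–call parity when $y<1$, we obtain for $z\in\mathcal G$
$$\vartheta_t(z)\ge\tfrac9{10}|z-1|-(|z-1|-\delta)^+\ge\tfrac1{10}|z-1| .$$

We next bound $b$ on $\mathcal G$ by (4.3).

- If $|\log z|\le\xi/2$, then $b(z)\le C\sqrt v\,e^{-r^2/8}\le Cre^{-r^2/8}|\log z|$.
- If $|\log z|>\xi/2$, then $b(z)\le C\sqrt v\le Cr^{-1}|\log z|$.

For large $R_0$ it follows that $b(z)\le|z-1|/20$ on $\mathcal G$.

Outside $\mathcal G$, the number $k=\log(y/z)$ satisfies $k^2\ge\xi^2-2v$. Since $v\le1$, this gives
$$b(z)\le C\sqrt v\,e^{-r^2/2}\sqrt z\,e^{-k^2/2}.$$
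By (4.1), the $\mu$-integral of $\sqrt z\,e^{-k^2/2}$ is bounded. Substituting these estimates in (4.4), we get
$$\mu(\{1\})\,\vartheta_t(1)+\frac1{20}\int_{\mathcal G}|z-1|\,\mu(dz)\le C\sqrt v\,e^{-r^2/2}.$$
This proves (4.5).

The closed interval $\mathcal J$ with endpoints $y$ and $2y-1$ lies in $\mathcal G$. The last display therefore also gives $\mu(\mathcal J)\le Ce^{-r^2/2}$. Now $\mu(\mathcal J)$ is the length of a wealth interval, within a fixed compact set, across which $U'$ changes by $\delta$. So $(H_\gamma)$ implies $\log(1/\mu(\mathcal J))\le C\delta^{-1/\gamma}$. Hence $\xi^2/h\le C\xi^{-1/\gamma}$, which is (4.6). $\square$

**Lemma 4.3** *Almost surely, $\limsup_{t\uparrow T}R_t=\infty$.*

*Proof* Let $h_n=2^{-n}$ and $t_n=T-h_n$. On $[t_n,t_{n+1}]$ the bracket of $M$ grows by at least $v_n=\underline\lambda^2h_n/2$. So $\log Y$ takes there the value $\log Y_{t_n}+\beta_{v_n}-v_n/2$, where $\beta$ is a Brownian motion independent of $\mathcal F_{t_n}$.

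For each $K$, this value lies outside $[-K\sqrt{h_n},K\sqrt{h_n}]$ with conditional probability bounded below, uniformly in $n$. The conditional Borel–Cantelli lemma completes the proof. $\square$

### 4.2 A Drawdown Argument

A small nonnegative martingale is unlikely to become much larger. Through (4.5), this prevents $R$ from falling far below its running maximum. We exploit this drawdown constraint with the martingales of Azéma and Yor [2], whose use for such constraints is developed in [6] and [5].

*Proof of Theorem 2.3* Fix $t_0<T$, and let $\Omega_0$ be the part of $\mathcal A$ on which all times in $[t_0,T)$ are good. It suffices to show that $\mathbb P(\Omega_0)=0$. Let $K$ be a large integer. The constants $c$ and $C$ below do not depend on $K$.

*Step 1: Notation.* Let $\tau=\inf\{t\ge t_0:R_t\ge K\}$. Then $\tau<T$ by Lemma 4.3. Let $\iota$ be the sign of $\log Y_\tau$. For $t\in[\tau,T)$ we now use the signed quantities $\xi=\iota\log Y$ and $R=\xi/\sqrt h$, and we put
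$$s_t=\log\frac{h_\tau}{h_t},\qquad N_t=\sup_{\tau\le r\le t}\frac{R_r}{\chi(r)},\qquad m=\chi\sqrt h\,N,\qquad\varrho=\frac\xi m\le1 .$$
Let $I=\int_\tau^\cdot d\xi/m$ and $\Gamma=-\log(\chi\sqrt h)$, so that $d\Gamma=\frac12ds+|d\log\chi|$. The process $N$ increases only where $\varrho=1$. Hence
$$d\varrho=dI+\varrho\,d\Gamma-dN/N,\qquad d(\log m+\varrho)=dI-(1-\varrho)\,d\Gamma. \tag{4.7}$$

*Step 2: Two exceptional events.* The process
$$\Pi_t=\mathbb E[(1-Y_T)^+\mid\mathcal F_t]-(1-Y_t)\mathbf 1_{\{\iota=-1\}},\qquad t\ge\tau,$$
is a nonnegative continuous local martingale. It equals $\vartheta_t(1)$ while $\xi_t>0$. Let $L=\log(\sqrt{h_\tau}/\Pi)$, and let $L^*$ be its running maximum from $\tau$.

Let $E_1$ be the event that, for some integer $j\ge K$, $L$ reaches $[j,\infty)$ and later falls to $j-\sqrt j$. The maximal inequality gives $\mathbb P(E_1)\le\sum_{j\ge K}e^{-\sqrt j}$. Outside $E_1$,
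$$L_t\ge L_t^*-1-\sqrt{L^*_t}\qquad\text{whenever }L^*_t\ge K. \tag{4.8}$$

Next let $\theta=1/(2\chi(0))$ and $\Psi=m^{-\theta}(1+\theta-\theta\varrho)\ge m^{-\theta}$. Then
$$d\Psi=-\theta m^{-\theta}dI+\theta(1+\theta)m^{-\theta}(1-\varrho)\,d\Gamma .$$
Recall that $d\log Y=dM-\frac12d\langle M\rangle$ and $d\sqrt Y=\sqrt Y(\frac12dM-\frac18d\langle M\rangle)$. The product rule then shows that
$$H=\sqrt Y\,\Psi\exp\Big(-\theta(1+\theta)\int_\tau^\cdot(1-\varrho)\,d\Gamma\Big)$$
is a nonnegative local supermartingale on $[\tau,T)$. So $E_2=\{\sup H\ge K^{\theta/4}H_\tau\}$ has probability at most $K^{-\theta/4}$.

From now on we work on $\Omega_1=\Omega_0\setminus(E_1\cup E_2)$. There $Y$ is bounded above and below after $\tau$, and $m_\tau\ge K\sqrt{h_\tau}$. Consequently
$$m_t\ge cK^{3/4}\sqrt{h_\tau}\exp\Big(-(1+\theta)\int_\tau^t(1-\varrho)\,d\Gamma\Big). \tag{4.9}$$

*Step 3: The drawdown constraint.* Let $\eta$ be the first time after $\tau$ at which $R\le R_0$ or $N\le\sqrt K\,e^{\theta s/2}$, with $\eta=T$ if there is none. For large $K$ we have $\eta>\tau$.

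At rational times in $[\tau,\eta)$, (4.5) reads
$$\frac{R^2}{2\overline\sigma^2}-C\le L\le\frac{R^2}{2\underline\sigma^2}+\frac s2+2\log R+C .$$
By continuity, $L_\tau\ge K$ and $L^*\le s+CN^2$. For rational $r\le t$ in this interval, (4.8) now gives
$$\frac{R_t^2}{2\underline\sigma_t^2}\ge\frac{R_r^2}{2\overline\sigma_r^2}-C(N_t+s_t).$$
We apply (4.2), take the supremum over $r$, and use continuity again. This yields $R_t^2\ge N_t^2-C(N_t+s_t)$.

The lower bound on $N$ before $\eta$ turns this into
$$R_t\ge(1-\varepsilon_t)N_t,\qquad\varepsilon_t:=CK^{-1/2}e^{-\theta s_t/2}.$$
For large $K$ we have $\varepsilon\le1/2$. Since $\varrho=R/(\chi N)$, we obtain, up to time $\eta$,
$$\varrho\ge\frac1{2\chi(0)},\qquad\int_\tau^t(1-\varrho)\,d\Gamma\le\frac12\int_\tau^t\Big(1-\frac1\chi\Big)ds+C. \tag{4.10}$$

We have $(1+\theta)(1-1/\chi)\le(1+\theta)(1-2\theta)\le1-\theta$. So (4.9) and (4.10) give
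$$N\ge cK^{3/4}e^{\theta s/2},\qquad R\ge N/2 .$$
For large $K$, neither condition defining $\eta$ can then be met. Hence $\eta=T$, and (4.10) holds on all of $[\tau,T)$.

*Step 4: Conclusion.* On $\Omega_1$ we have $m\le2\chi(0)\xi\to0$. By (4.7),
$$I_t=\log m_t+\varrho_t-\log m_\tau-1+\int_\tau^t(1-\varrho)\,d\Gamma. \tag{4.11}$$
We claim that $I$ is bounded above.

- In case (B), the integral is bounded by (4.10) and the Dini condition.
- In case (A), the integral is at most $\frac12(1-1/\kappa)s_t+C$. By (4.6), $\log m_t+\frac{\gamma}{2\gamma+1}s_t$ is bounded above. The condition $\kappa\le2\gamma+1$ is exactly $\frac12(1-1/\kappa)\le\frac{\gamma}{2\gamma+1}$.

Stop when $\langle M\rangle$ reaches an integer, and change measure by the stopped exponential $\mathcal E(M/2)$. Under this equivalent measure the stopped process $I$ is a local martingale on $[\tau,T)$. Since $\langle M\rangle_T<\infty$, we deduce the following almost surely on $\{\sup I<\infty\}$. The bracket $\langle I\rangle_T$ is finite, and both $I$ and $\int(1-\varrho)\,dI$ converge.

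By (4.7),
$$d(1-\varrho)^2=-2(1-\varrho)\,dI-2\varrho(1-\varrho)\,d\Gamma+d\langle I\rangle .$$
Thus $\int_\tau^T\varrho(1-\varrho)\,d\Gamma<\infty$ almost surely on $\Omega_1$. As $\varrho$ is bounded away from zero, $\int_\tau^T(1-\varrho)\,d\Gamma<\infty$ as well. Then (4.11) shows that $\log m$ is bounded below, which contradicts $m\to0$.

So $\Omega_1$ is null and $\mathbb P(\Omega_0)\le\mathbb P(E_1)+\mathbb P(E_2)$. Letting $K\to\infty$ gives $\mathbb P(\Omega_0)=0$.

Hence $-\partial\tilde U(Y_*)$ is almost surely a singleton. A primal optimizer exists and every primal optimizer satisfies (I), (II) and (III), so the remaining assertions follow. $\square$

Combining the two theorems gives the following characterization.

**Corollary 4.4** *Consider markets and utilities satisfying Assumptions 2.1 and 2.2.*

(a) *Fix $\gamma>0$ and $\kappa\ge1$. Ocone's conjecture holds for all markets with quotient $\kappa$, all utilities satisfying $(H_\gamma)$ and all $x>0$ if and only if $\kappa\le2\gamma+1$.*

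(b) *Fix $\omega$ with $\omega(h)\ge(\log1/h)^{-2}$ for small $h$. Ocone's conjecture holds for all markets satisfying $(M_\omega)$, all utilities and all $x>0$ if and only if $\omega$ is Dini.*

*Remark 4.5* A locally Hölder marginal utility satisfies $(H_\gamma)$ for every $\gamma$. For such a utility, which includes that of [13], condition (II) alone characterizes the primal optimizer in every market satisfying Assumption 2.1. This covers correlated, path-dependent and rough factor models, provided the Sharpe ratio is bounded above and away from zero. We make no claim about unbounded Sharpe ratios, filtrations with jumps, or atoms of $Y_*$ at points where $\tilde U$ is differentiable.
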